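# Dimension-free inference on the proportion of variance explained by each sample principal component

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scree plot reports the proportion of variance explained (PVE) by each principal component in the data that produced it. The same component may explain a very different proportion in the population. Perry, Panigrahi, Bien and Witten raised the problem of inference on the latter quantity, and treated a fixed-mean model with known noise level by thinning the data.

We consider $n$ independent Gaussian observations with an arbitrary covariance matrix $\Sigma$ in an arbitrary dimension $p$. Our targets are $v_k^\top\Sigma v_k/\operatorname{tr}\Sigma$, where $v_k$ is the $k$th loading vector computed from all of the data. From the scree plot alone, we construct intervals that cover all targets simultaneously with probability at least $1-\alpha$, however components are then selected. The intervals involve one absolute constant, which we do not evaluate. Writing $L=\log(n/\alpha)$, the $k$th interval has relative width $O\{(L/(n-k+1))^{1/4}\}$ whenever $n-k+1$ exceeds a constant multiple of $L^2$, uniformly in $p$ and $\Sigma$. For $p\ge n$, fixed $\alpha\le0.05$ and large $n$, no simultaneous intervals can improve the exponent $1/4$, even if the population eigenvalues are known.

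*Keywords:* Principal Component Analysis, Proportion of Variance Explained, Simultaneous Inference, Scree Plot, Nonlinear Shrinkage

## 1 Introduction

Principal component analysis (PCA) summarizes an $n\times p$ data matrix $X$ through the leading eigenvectors $v_1,v_2,\ldots$ of $X^\top X$, known as loading vectors. These vectors are routinely applied to observations that played no part in computing them:

1. New samples are projected onto a reference set of components for visualization.
2. New samples are compressed by keeping their first few scores.
3. The scores of new samples are passed to a previously fitted prediction rule.

In each case, what matters is the share of the *population* variance that lies along $v_k$. The scree plot shows the share of the *sample* variance, and the two need not be close. For instance, if the population covariance is the identity and $p=n$ is large, then the first component appears to explain about four times as much variance as it does.

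Perry et al. (2024) proposed treating the PVE of a sample component as a target of inference. Building on Choi et al. (2017), they model $X$ as a fixed matrix plus white noise of known variance. They condition on the sample singular vectors and on the outcome of a prespecified selection rule. Their intervals use data thinning, and therefore concern the components of a noisier copy of $X$.

In this paper, we ask their question in the classical sampling model, where the rows of $X$ are independent Gaussian vectors with unknown covariance $\Sigma$. Their conditioning argument does not reach the target here. Given the sample eigenvectors, the natural parameter attached to the $k$th sample eigenvalue is $v_k^\top\Sigma^{-1}v_k$, whereas the variance explained is $v_k^\top\Sigma v_k$.

The closest earlier work on $v_k^\top\Sigma v_k$ comes from covariance estimation. Ledoit and Péché (2011) found the limit of its averages over $k$. Their formula underlies the estimators of Bun et al. (2017) and Ledoit and Wolf (2020). Latimer and Robinson (2023) proved a local version, Ding et al. (2024) and Lin and Pan (2024) treated individual eigenvectors, and Li et al. (2026) studied fluctuations of aggregated overlaps. These results tie the growth of $p$ to that of $n$ and constrain the spectrum of $\Sigma$. Those for individual eigenvectors also require a regular limiting spectral density. Other results cover spiked models (Paul, 2007) or small effective rank (Koltchinskii and Lounici, 2017). For additive Wigner noise, Cipolloni et al. (2026) obtain eigenvector estimates that are uniform in the deformation. We know of no earlier result that estimates each $v_k^\top\Sigma v_k$ with vanishing relative error uniformly over $\Sigma$ and $p$.

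With $L=\log(n/\alpha)$, and for Gaussian data, our contributions are the following:

1. We prove a finite-sample Ledoit–Péché formula for each individual eigenvector, with no assumption on $\Sigma$ or $p$.
2. We obtain simultaneous confidence intervals for the PVE of all components. They are computed from the scree plot and one unevaluated absolute constant, without thinning or sample splitting.
3. We show that the relative width is at most of order $\{L/(n-k+1)\}^{1/4}$ once $n-k+1\ge CL^2$. It is of order $(L/n)^{1/2}$ for well-separated leading components.
4. We show that the worst-case width over the first $n/2$ components is optimal up to a factor of order $L/\log(1/\alpha)$. This assumes $\alpha\le0.05$, $n\ge CL^2$ and $\min(n,p)\ge CL$.

Section 2 presents the model and derives the formula for individual eigenvectors. Section 3 develops estimates and intervals, and Section 4 studies their width. Section 5 is a discussion. The Appendix contains all proofs.

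## 2 Preliminaries

### 2.1 A covariance model for PCA

Let $n\ge2$, and let the rows of $X\in\mathbb R^{n\times p}$ be independent draws from $N(0,\Sigma)$, where $\Sigma$ is any nonzero positive semidefinite matrix. If the mean is unknown and the columns are centered, everything below applies with $n-1$ in place of $n$.

Let $\lambda_1\ge\cdots\ge\lambda_n\ge0$ be the eigenvalues of $XX^\top$, including any zeros. Almost surely, exactly $q=\min(n,\operatorname{rank}\Sigma)$ of them are positive, and these are distinct. For $k\le q$, let $v_k$ be a unit eigenvector of $X^\top X$ with eigenvalue $\lambda_k$. We write
$$
Q(z)=\prod_{j=1}^n(z-\lambda_j),\qquad \hat m(z)=\frac{Q'(z)}{Q(z)}=\sum_{j=1}^n\frac1{z-\lambda_j}.
$$

Throughout, $\alpha\in(0,1/2]$ and $L=\log(n/\alpha)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

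### 2.2 The population PVE of a sample component

For $k\le q$, define
$$
\tau_k=v_k^\top\Sigma v_k,\qquad \mathrm{PVE}_k=\frac{\tau_k}{\operatorname{tr}\Sigma}.
$$
Given $X$, the $k$th score of a new observation has variance $\tau_k$. Likewise, $\sum_{k\le r}\mathrm{PVE}_k$ is the fraction of its variance retained by projection onto the first $r$ loading vectors. As in Perry et al. (2024), the target depends on the data, because it describes the components that the analyst will use.

### 2.3 Deriving a formula for the variance explained

For $t\in\mathbb R$ and $r>0$, define
$$
f_t(x)=e^{tx}\det(I-x\Sigma),\qquad M_t(r)=n!\,r^{-n}\max_{x\in\mathbb C,\ |x|=r}|f_t(x)|.
$$
The function $M_t$ controls the characteristic polynomial from both sides.

**Proposition 2.1** (The slope of $Q$ at an eigenvalue). *Let $\mathcal K(t,r)$ be the set of $k\le q$ with $|\lambda_k-t|<1/r$ and $|r^2\lambda_k\tau_k-n|<1$. Then*
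$$
\mathbb E\sum_{k\in\mathcal K(t,r)}\frac1{|Q'(\lambda_k)|}\le\frac{Cn^{3/2}}{rM_t(r)}.
$$

**Proposition 2.2** (The size of $Q$). *For all $t\in\mathbb R$ and $r>0$, we have $\mathbb E\,Q(t)^2\le4n^2M_t(r)^2$.*

Proposition 2.1 is a Kac–Rice calculation. Related calculations for singular vectors and eigenvectors appear in Taylor et al. (2016) and Fyodorov (2018). Proposition 2.2 rests on a moment identity of the kind known as a duality formula (Desrosiers, 2009), which we prove directly.

The first proposition bounds $Q$ from below near $\lambda_k$ in terms of $M_{\lambda_k}(r)$, at the particular radius $r\approx\{n/(\lambda_k\tau_k)\}^{1/2}$. The second bounds $Q$ from above at every radius. Hence this particular radius must nearly minimize $M_{\lambda_k}$, which determines $\tau_k$.

To identify the minimizer, we recall the Marchenko–Pastur equation (Marchenko and Pastur, 1967; Silverstein and Choi, 1995). Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive eigenvalues of $\Sigma$. For every real $\nu>0$, there is a compactly supported measure $\mu_\nu$ on $[0,\infty)$, of total mass $\nu$, whose transform $m_\nu(z)=\int(z-t)^{-1}\mu_\nu(dt)$ satisfies
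$$
z=\frac{\nu}{m_\nu(z)}+\sum_i\frac{\sigma_i}{1-\sigma_im_\nu(z)},\qquad \operatorname{Im}z>0. \tag{2.1}
$$
Its mass at zero is $(\nu-\operatorname{rank}\Sigma)_+$. Moreover, $m_\nu$ has a finite limit at every real $t\ne0$, and the limit again satisfies (2.1). We write $\mu=\mu_n$ and $m=m_n$.

**Proposition 2.3** (The minimizing radius). *For real $t\ne0$, the function $s\mapsto\log M_t(e^s)$ is convex. For every $\nu>0$, it has $\nu-n$ as a subgradient at $s=\log|m_\nu(t)|$. In particular, $M_t$ is minimized at $r=|m(t)|$.*

These three facts lead to the main result of this section. For $z$ with imaginary part $\eta>0$, put
$$
\bar\varepsilon(z)=\frac{L+\eta^2|m'(z)|}{\eta|m(z)|}.
$$

**Theorem 2.4** (The variance along each sample eigenvector). *The following holds with probability at least $1-\alpha$. For every $k\le q$ and every $z=\lambda_k+\mathrm i\eta$ with $\eta>0$ and $\bar\varepsilon(z)\le c$,*
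$$
\left|\log\tau_k-\log\frac{n}{\lambda_k|m(z)|^2}\right|\le C\bar\varepsilon(z).
$$
*The same bound holds with $m(\lambda_k)$ in place of $m(z)$ on the left.*

The quantity $n/\{\lambda_k|m(\lambda_k)|^2\}$ is the formula of Ledoit and Péché (2011) in our normalization.

## 3 Simultaneous inference on the PVE

### 3.1 Point estimates

We now replace $m$ by $\hat m$ in both the formula and its error bound. Call a bandwidth $\eta$ *admissible* for component $k$ if $0<\eta\le\lambda_k-\lambda_n$. With $z=\lambda_k+\mathrm i\eta$, define
$$
\widehat{\mathrm{PVE}}_k(\eta)=\frac{n^2}{\lambda_k|\hat m(z)|^2\sum_j\lambda_j},\qquad
\varepsilon_k(\eta)=\frac{L+\eta^2|\hat m'(z)|}{\eta|\hat m(z)|}.
$$
For a fixed bandwidth, this is essentially the estimator of Bun et al. (2017), divided by the total sample variance.

Let $\varepsilon_k$ be the infimum of $\varepsilon_k(\eta)$ over admissible bandwidths, with $\inf\emptyset=\infty$. Since $\varepsilon_k(\eta)\to L+1$ as $\eta\to0$, the infimum is attained whenever $\varepsilon_k\le1$. In that case, let $\widehat{\mathrm{PVE}}_k$ be the estimate at the smallest minimizer. Both $\varepsilon_k$ and $\widehat{\mathrm{PVE}}_k$ are unchanged by rescaling the eigenvalues. They can therefore be computed from $n$, $\alpha$ and the scree plot by a line search.

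### 3.2 Confidence intervals

For a constant $C_0\ge1$, define
$$
\mathrm{CI}_k=\Big[\widehat{\mathrm{PVE}}_k\,e^{-C_0\varepsilon_k},\ \widehat{\mathrm{PVE}}_k\,e^{C_0\varepsilon_k}\Big]\quad\text{if }C_0\varepsilon_k\le1,
$$
and $\mathrm{CI}_k=[0,1]$ otherwise.

**Theorem 3.1** (Simultaneous coverage). *If $C_0$ exceeds a certain absolute constant, then for all $n\ge2$, $p$, $\Sigma$ and $\alpha\in(0,1/2]$,*
$$
\Pr\big(\mathrm{PVE}_k\in\mathrm{CI}_k\text{ for all }k\le q\big)\ge1-\alpha .
$$

**Remark 3.2.** The point estimates do not involve $C_0$. Taking $C_0=\max(1,\log\log n)$ gives fully specified intervals. These attain the stated coverage for all $n$ beyond an absolute threshold, whatever the values of $p$ and $\Sigma$.

### 3.3 Selection and hypothesis tests

As in Berk et al. (2013), simultaneous coverage protects against any selection rule. The following is immediate from Theorem 3.1.

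**Corollary 3.3.** *Let $\hat{\mathcal S}\subseteq\{1,\ldots,q\}$ depend on the data in any way. With probability at least $1-\alpha$, every interval with $k\in\hat{\mathcal S}$ covers its target, and $\sum_{k\in\hat{\mathcal S}}\mathrm{PVE}_k$ lies between the sums of the corresponding endpoints. Moreover, rejecting $H_{0,k}:\mathrm{PVE}_k\le\pi_k$ when $\mathrm{CI}_k\subset(\pi_k,\infty)$ controls the familywise error rate at level $\alpha$.*

This covers an elbow chosen by eye, and rules that inspect the loadings. Conditional on a selection event of probability $\pi$, the probability of a miss is at most $\alpha/\pi$.

## 4 The width of the intervals

### 4.1 Upper bounds

When $C_0\varepsilon_k\le1$, the interval $\mathrm{CI}_k$ has length $2C_0\varepsilon_k$ on the logarithmic scale, so it suffices to bound $\varepsilon_k$. Write $n_k=n-k+1$.

**Theorem 4.1** (Width for an arbitrary covariance matrix). *With probability at least $1-\alpha$, all intervals cover their targets and the following hold for every $k\le q$ with $n_k\ge CL^2$.*

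*(i) We have $\varepsilon_k\le C(L/n_k)^{1/4}$.*

*(ii) If $k\le n/2$, then $\varepsilon_k\le C\{(qL)^{1/4}+L^{1/2}\}/n^{1/2}$.*

*(iii) Let $\gamma\ge C(L/n_k)^{1/4}$. Suppose that, for some admissible $\eta$, the point $z=\lambda_k+\mathrm i\eta$ satisfies $\eta|\hat m(z)|=\gamma(n_kL)^{1/2}$ and $|\operatorname{Im}\hat m(z)|\ge\gamma|\hat m(z)|$. Then $\varepsilon_k\le C\gamma^{-1}(L/n_k)^{1/2}$.*

By part (i), the PVE of each component with $k\le n/2$ can be estimated with vanishing relative error, uniformly in $p$ and $\Sigma$. This includes settings in which no population eigenvector can be estimated consistently. Part (iii) gives the parametric rate, up to the logarithm, where the spectrum is dense. The same rate holds for isolated components.

**Proposition 4.2** (Width for a separated component). *Suppose that $L\le n$, $\gamma\in(0,1]$, $k\le\min(q,\gamma n/8)$, and $|\lambda_j-\lambda_k|\ge\gamma\lambda_k$ for all $j\ne k$. Then $\varepsilon_k\le12\gamma^{-1}(L/n)^{1/2}$.*

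### 4.2 A lower bound

The fourth root in Theorem 4.1 cannot be avoided.

**Theorem 4.3** (Optimality of the rate). *Let $p_0=\min(n,p)$, $\alpha\le0.05$ and $L\le cp_0$. There is a $p\times p$ covariance matrix $\Sigma_0$, of rank at most $n/2$ and with two distinct positive eigenvalues, that has the following property. Suppose that intervals $[\underline\pi_k,\overline\pi_k]\subset[0,\infty)$, for $k\le\operatorname{rank}\Sigma_0$, cover all $\mathrm{PVE}_k$ simultaneously with probability at least $1-\alpha$ whenever $\Sigma$ has the same eigenvalues as $\Sigma_0$. Then for some such $\Sigma$,*
$$
\Pr\left(\max_k\log\frac{\overline\pi_k}{\underline\pi_k}\ \ge\ c\,\frac{\log(1/\alpha)}{L}\cdot\frac{(p_0L)^{1/4}}{n^{1/2}}\right)\ge\frac12 .
$$

Suppose also that $n\ge CL^2$. Then this matches Theorem 4.1(ii) up to a constant when $\alpha\le1/n$, and up to a factor of order $\log n$ when $\alpha$ is fixed.

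The matrix $\Sigma_0$ is chosen so that two clusters of sample eigenvalues just touch, forming a cusp in the spectral density. Erdős et al. (2026) found that cusps also produce anomalously large eigenvector fluctuations in mean-field Hermitian ensembles.

## 5 Discussion

For Gaussian data, the scree plot determines how much population variance each sample component explains, and also supplies an error bound for that estimate. Neither the dimension nor the conditioning of $\Sigma$ enters the guarantees.

These results complement those of Perry et al. (2024). Their model is different, and their guarantee is conditional and free of unknown constants. Ours is simultaneous and concerns the components of the original data.

Several questions remain. First, the value of $C_0$ implied by our proof is likely too large for routine use. We report no simulations, and a sharp calibration would be valuable. Second, Gaussianity is essential to our proof of Proposition 2.1. Third, a logarithmic gap separates the upper and lower bounds at fixed $\alpha$. Finally, we prove coverage but no width bound when $n-k+1<CL^2$.

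## A Theory and proofs

By restricting to the range of $\Sigma$ and rotating, we may assume that $\Sigma=\operatorname{diag}(\sigma_1,\ldots,\sigma_p)$ is positive definite, so that $q=\min(n,p)$. Then
$$
S:=XX^\top=\sum_i\sigma_iZ_iZ_i^\top,
$$
where the $Z_i$ are independent $N(0,I_n)$ vectors.

For a solution of (2.1), put $\zeta=1/m_\nu(z)$ and $a_i=\sigma_i/(\zeta-\sigma_i)$. Then $\operatorname{Im}\zeta\ge0$, and (2.1) gives
$$
z=\nu\zeta+\sum_i\sigma_i(1+a_i),\qquad zm_\nu=\nu+\sum_ia_i,\qquad \operatorname{Im}z=(\nu-\|a\|^2)\operatorname{Im}\zeta. \tag{A.1}
$$
Thus $\|a\|^2\le\nu$, including at real $z\ne0$ by taking limits.

For $\nu=n$ and $\eta=\operatorname{Im}z>0$, define
$$
h=\eta|m(z)|,\qquad \Delta=\frac{dz}{d\zeta}=n-\sum_ia_i^2=-\frac{m(z)^2}{m'(z)}.
$$
Since $|\Delta|\le2n$,
$$
\bar\varepsilon(z)=\frac Lh+\frac h{|\Delta|}\ge(2L/n)^{1/2}. \tag{A.2}
$$
We also have, with principal logarithms,
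$$
\int\log(z-t)\,\mu(dt)=zm+\sum_i\log(1-\sigma_im)-n\log m+n\log(n/e). \tag{A.3}
$$
Indeed, both sides have derivative $m$ by (2.1), and both equal $n\log z+o(1)$ as $z\to\mathrm i\infty$.

### A.1 Proofs of Section 2 results

**Proof of Proposition 2.1.** For a unit vector $u\in\mathbb R^n$, let
$$
A(u)=\|X^\top u\|^2,\qquad B(u)=u^\top X\Sigma X^\top u,\qquad V(u)=(I-uu^\top)Su.
$$
Let $O(u)$ be the event that $|A(u)-t|<1/r$ and $|r^2B(u)-n|<1$.

At the two unit eigenvectors $\pm u_k$ of $S$ with eigenvalue $\lambda_k$, we have $A=\lambda_k$, $B=\lambda_k\tau_k$ and $V=0$. The derivative of $V$ there is $S-\lambda_k$ restricted to $u_k^\perp$, whose determinant has modulus $|Q'(\lambda_k)|$. Let $\omega_\epsilon$ be the volume of a ball of radius $\epsilon$ in $\mathbb R^{n-1}$. The conditions defining $O(u)$ are open, so
$$
2\sum_{k\in\mathcal K(t,r)}\frac1{|Q'(\lambda_k)|}\le\liminf_{\epsilon\to0}\frac1{\omega_\epsilon}\int_{\|u\|=1}\mathbb 1\{\|V(u)\|<\epsilon\}\,\mathbb 1_{O(u)}\,du .
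$$
For fixed $u$, the vector $X^\top u\sim N(0,\Sigma)$ is independent of $(I-uu^\top)X$. Given $X^\top u$, the vector $V(u)$ is therefore $N(0,BI)$ on $u^\perp$, with density at most $(2\pi B)^{-(n-1)/2}$. On $O(u)$ we have $B>(n-1)/r^2$. By Fatou's lemma, the expectation in the proposition is at most
$$
\frac{\pi^{n/2}}{\Gamma(n/2)}\left\{\frac{r^2}{2\pi(n-1)}\right\}^{(n-1)/2}\Pr\{O(u)\}.
$$

Now $A=\sum_i\sigma_ig_i^2$ and $B=\sum_i\sigma_i^2g_i^2$ for independent standard normal $g_i$. Let $x$ maximize $|f_t|$ on the circle $|x|=r$. Then
$$
\mathbb E\exp(A\operatorname{Re}x-r^2B/2)=\prod_i(1-2\sigma_i\operatorname{Re}x+\sigma_i^2r^2)^{-1/2}=|\det(I-x\Sigma)|^{-1}.
$$
Markov's inequality gives
$$
\Pr\{O(u)\}\le\frac{e^{(n+3)/2}}{|f_t(x)|}=\frac{e^{(n+3)/2}\,n!}{r^nM_t(r)}.
$$
Stirling's formula completes the proof. ∎

**Proof of Proposition 2.2.** Let $c_1,c_2,\ldots$ be finitely many real numbers, with elementary symmetric polynomials $e_j$. We claim that
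$$
\mathbb E\det\Big(\sum_ic_iZ_iZ_i^\top\Big)^2=\frac{n!(n+2)!}{6}\big(3e_n^2-4e_{n+1}e_{n-1}+e_{n+2}e_{n-2}\big). \tag{A.4}
$$
By the Cauchy–Binet formula, the determinant equals $\sum_{|I|=n}\det(Z_I)^2\prod_{i\in I}c_i$. If $|I\cap J|=n-j$, then Gram–Schmidt orthogonalization, starting with the shared columns, gives
$$
\mathbb E\det(Z_I)^2\det(Z_J)^2=(j!)^2\prod_{d=j+1}^nd(d+2)=\frac{n!(n+2)!}{(j+1)(j+2)}.
$$
A monomial with $n-j$ squared variables and $2j$ simple ones arises from $\binom{2j}j$ pairs $(I,J)$. Its coefficient in $e_{n+l}e_{n-l}$ is $\binom{2j}{j+l}$. So (A.4) follows from
$$
3\binom{2j}j-4\binom{2j}{j+1}+\binom{2j}{j+2}=\frac{6}{(j+1)(j+2)}\binom{2j}j .
$$

Apply (A.4) to $-\sigma_1,\ldots,-\sigma_p$ together with $N$ copies of $t/N$, and let $N\to\infty$. The matrix converges to $tI-S$ in every moment, and $e_j$ converges to the $j$th Taylor coefficient of $f_t$. By Cauchy's estimate, that coefficient has modulus at most $r^{-j}\max_{|x|=r}|f_t(x)|$. Hence
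$$
\mathbb EQ(t)^2\le\tfrac43(n+1)(n+2)M_t(r)^2\le4n^2M_t(r)^2 .\qquad∎
$$

**Proof of Proposition 2.3.** Convexity is Hadamard's three-circles theorem. Let $x_0=m_\nu(t)$ and $r=|x_0|$. On the circle $|x|=r$, with $\xi=\operatorname{Re}x$,
$$
\log|f_t(x)|=t\xi+\tfrac12\sum_i\log(1-2\sigma_i\xi+\sigma_i^2r^2).
$$
This is concave in $\xi\in[-r,r]$. By (2.1), its derivative at $\xi=\operatorname{Re}x_0$ is
$$
t-\sum_i\frac{\sigma_i}{|1-\sigma_ix_0|^2}=t-\sum_i\frac{\sigma_i}{1-\sigma_ix_0}-\frac{\|a\|^2}{x_0}=\frac{\nu-\|a\|^2}{x_0}.
$$
If $x_0$ is not real, this vanishes by (A.1). If $x_0=\pm r$, it is zero or has the sign of $x_0$. In either case, $x_0$ maximizes $|f_t|$ on its circle.

It follows that $s\mapsto\log n!-ns+\log|f_t(e^sx_0/r)|$ lies below $\log M_t(e^s)$ and touches it at $s=\log r$. Its derivative there is $-n+\operatorname{Re}(tx_0-\sum_ia_i)=\nu-n$. A convex function touched from below by a differentiable function has that function's slope as a subgradient. ∎

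We next obtain rough bounds that will limit the size of a union bound. Put
$$
R=n/\alpha=e^L\ge4,\qquad T_k=\sum_{i\ge k}\sigma_i,\qquad \beta_k=\Big(\sum_{i\ge k}\sigma_i^2\Big)^{1/2}.
$$
Write $a\preceq b$ for $a\le R^Cb$.

**Lemma A.1.** *With probability at least $1-\alpha/4$, for all $k\le q$,*
$$
\max_{k\le j\le n}|\lambda_j-T_k|\preceq\beta_k,\qquad \beta_k^2\preceq\lambda_k\tau_k\preceq\beta_k^2 .
$$

**Proof.** Let $S_k=\sum_{i\ge k}\sigma_iZ_iZ_i^\top$. The following three facts hold together with probability at least $1-\alpha/4$.

(a) For all $k\le q+1$, we have $\|S_k-T_kI\|\preceq\beta_k$ and $\sum_{i\ge k}\sigma_i^2\|Z_i\|^2\preceq\beta_k^2$. This follows from Markov's inequality, since $\mathbb E\|S_k-T_kI\|_F^2=n(n+1)\beta_k^2$.

(b) The singular values of $(Z_1,\ldots,Z_q)$ lie in $[R^{-C},R^C]$. The upper bound follows from Markov's inequality. For the lower bound, each column of a square Gaussian matrix is at distance $|N(0,1)|$ from the span of the others. Its least singular value is thus below $\epsilon$ with probability at most $n^{3/2}\epsilon$.

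(c) If $p\ge n$, then $\beta_n^2\preceq\lambda_{\min}(\sum_i\sigma_i^2Z_iZ_i^\top)$. To see this, split the $Z_i$ into consecutive complete blocks of size $n$, and give the $l$th block weight $\sigma_{ln}^2$. These weights sum to at least $\beta_n^2/n$. By the estimate in (b) and Markov's inequality, blocks with least singular value at least $R^{-C}$ carry at least half of the weight.

Since $S-S_k$ is positive semidefinite of rank $k-1$, interlacing and (a) give the first claim.

Next put $y_i=\sigma_iZ_i^\top u_k$. Then $\|y\|^2=\lambda_k\tau_k$, and for every $l$,
$$
\sum_{i<l}y_iZ_i=(\lambda_k-S_l)u_k. \tag{A.5}
$$
Taking $l=k$ and using (b) gives $\sum_{i<k}y_i^2\preceq\beta_k^2$. The remaining terms are bounded by (a), so $\|y\|\preceq\beta_k$.

For the reverse bound, $\beta_{q+1}\preceq\|y\|$ holds by (c) if $p>n$, and trivially otherwise. Weyl's inequality, (a) and (b) give
$$
\lambda_k-T_{q+1}\ge R^{-C}\sigma_k-R^C\beta_{q+1}.
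$$
On the other hand, (A.5) with $l=q+1$ gives $\lambda_k-T_{q+1}\preceq\|y\|+\beta_{q+1}$. Hence $\sigma_k\preceq\|y\|$, and $\beta_k^2\le n\sigma_k^2+\beta_{q+1}^2\preceq\|y\|^2$. ∎

**The event $\mathcal E$.** Define
$$
U(z)=\int\log|z-t|\,\mu(dt),\qquad F(z)=\log|Q(z)|-U(z).
$$
By (A.3) and Proposition 2.3, $\min_rM_t(r)=n!(e/n)^ne^{U(t)}$ for real $t\ne0$. Together with Proposition 2.2, this gives
$$
e^{U(t)}\le M_t(r)\ \text{ for all }r>0,\qquad \mathbb Ee^{2F(t)}\le Cn^3. \tag{A.6}
$$
Directly from the definition of $M_t$, we also have
$$
M_t(r)\le e^{r|t-t'|}M_{t'}(r). \tag{A.7}
$$

Let $r_k>0$ be the number such that $r_k^2$ is an integer power of $1+1/n$ and $n\le r_k^2\lambda_k\tau_k<n+1$. Let $P_z(t)=\operatorname{Im}z/(\pi|z-t|^2)$ be the Poisson kernel. Define $\mathcal E$ as the event on which Lemma A.1 holds and, for all $k\le q$,
$$
r_kM_{\lambda_k}(r_k)\preceq|Q'(\lambda_k)|, \tag{A.8}
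$$
$$
\int e^{2F(t)}P_{T_k+\mathrm i\beta_k}(t)\,dt\preceq1, \tag{A.9}
$$
$$
\Big|\frac{\sum_j\lambda_j}{n\operatorname{tr}\Sigma}-1\Big|\le C\big\{(L/n)^{1/2}+L/n\big\}. \tag{A.10}
$$

We check that $\Pr(\mathcal E)\ge1-\alpha$ for suitable constants. Each $k$ belongs to $\mathcal K(t,r_k)$ for some $t\in r_k^{-1}\mathbb Z$. Under Lemma A.1, the pair $(t,r_k)$ lies in a deterministic set of at most $R^C$ pairs. Apply Proposition 2.1 and Markov's inequality to each pair, and then use (A.7). This gives (A.8) outside a further event of probability $\alpha/4$. Inequality (A.9) follows from (A.6), Fubini's theorem and Markov's inequality. Inequality (A.10) is the weighted chi-squared bound of Laurent and Massart (2000, Lemma 1). Each of these two fails with probability at most $\alpha/4$.

**Lemma A.2.** *On $\mathcal E$, for all $k\le q$ and $CL\le h<n$,*
$$
\log|m_{n-h}(\lambda_k)|-\frac{CL}h\le\log r_k\le\log|m_{n+h}(\lambda_k)|+\frac{CL}h .
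$$

**Proof.** Let $I_k=[\lambda_k-1/r_k,\lambda_k+1/r_k]$. By Lemma A.1 and (A.9), the average of $Q^2e^{-2U}$ over $I_k$ is at most $R^C$. By (A.6) and (A.7), $e^U\le CM_{\lambda_k}(r)$ on $I_k\setminus\{0\}$ for every $r\le er_k$.

We use two classical inequalities for a polynomial of degree $n$ on an interval (Borwein and Erdélyi, 1995). Its supremum is at most $n+1$ times its root mean square. Its derivative at the midpoint is at most $n$ times its supremum divided by the half-length. These give
$$
\sup_{I_k}|Q|\preceq M_{\lambda_k}(r),\qquad |Q'(\lambda_k)|\preceq r_kM_{\lambda_k}(r)\qquad(r\le er_k). \tag{A.11}
$$

Let $\Phi(s)=\log M_{\lambda_k}(e^s)$. Comparing (A.8) with (A.11) yields a constant $C'$ such that
$$
\Phi(\log r_k)\le\Phi(s)+C'L\quad\text{whenever }|s-\log r_k|\le1 .
$$
By Proposition 2.3, $\Phi$ has slope at least $h$ to the right of $\log|m_{n+h}(\lambda_k)|$. Suppose that $h\ge2C'L$ and that $\log r_k$ exceeds this point by more than $2C'L/h$. Moving left by $2C'L/h$ then lowers $\Phi$ by at least $2C'L$, a contradiction. The lower bound is symmetric. ∎

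The next lemma shows that the derivative of $m$ at a single point controls the effect of moving to the real axis and of changing the sample size.

**Lemma A.3.** *Let $z=t+\mathrm i\eta$ with $t,\eta>0$, and suppose that $h=\eta|m(z)|\le|\Delta|/18$. Then for $|\nu-n|\le h$,*
$$
\left|\frac{m(z)}{m_\nu(t)}-1\right|\le\frac{16h}{|\Delta|}.
$$

**Proof.** Let $(\zeta,a)$ correspond to $m(z)$ and $(\tilde\zeta,\tilde a)$ to $m_\nu(t)$. We must bound $\rho=|\zeta-\tilde\zeta|/|\zeta|$, which we may assume is positive. Subtracting the two instances of the first identity in (A.1) gives
$$
(\zeta-\tilde\zeta)\Big(\nu-\sum_ia_i\tilde a_i\Big)=\mathrm i\eta-(n-\nu)\zeta .
$$
The right side has modulus at most $2h|\zeta|$. Since $t$ is real, the same identity holds with $\tilde\zeta$ and $\tilde a$ conjugated. Conjugating $\tilde\zeta$ does not decrease its distance from $\zeta$. Therefore
$$
\Big|n+h-\sum_ia_i\tilde a_i\Big|\le\frac{2h}\rho+2h,\qquad\Big|n+h-\sum_ia_i\overline{\tilde a_i}\Big|\le\frac{2h}\rho+2h .
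$$

The function $|1-\langle x,y\rangle|^{1/2}$ satisfies the triangle inequality on the closed unit ball of $\mathbb C^p$ (Rudin, 1980, Proposition 5.1.2). Apply it to $a$, $\tilde a$ and $\bar a$, each divided by $(n+h)^{1/2}$. We obtain $|\Delta+h|\le8h/\rho+8h$. Hence $|\Delta|/2\le|\Delta|-9h\le8h/\rho$. ∎

**Proof of Theorem 2.4.** Work on $\mathcal E$. By (A.2), the condition $\bar\varepsilon(z)\le c$ gives $L/c\le h\le c|\Delta|\le2cn$. For small $c$, Lemmas A.2 and A.3 both apply. They show that $\log r_k$ and $\log|m(\lambda_k)|$ are within $C\bar\varepsilon(z)$ of $\log|m(z)|$. Finally, $\log(r_k^2\lambda_k\tau_k/n)$ lies in $[0,1/n]$, and $1/n\le\bar\varepsilon(z)$ by (A.2). ∎

### A.2 Proofs of Section 3 results

The bounds defining $\mathcal E$ also imply that $\hat m$ is close to $m$.

**Lemma A.4** (A local law). *There is an absolute constant $C_1\ge1$ such that the following hold on $\mathcal E$ for all $k\le q$, with $\rho_k=R^{-C_1}\beta_k$.*

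*(i) For all $j\ne k$, we have $|\lambda_j-\lambda_k|>n\rho_k$.*

*(ii) Fix $C_2$. Suppose that $\eta=\operatorname{Im}z\ge\rho_k$, that $|z-\lambda_k|\le R^{C_2}\beta_k$, and that either $\operatorname{Re}z\le\lambda_k$ or $k=1$. Then, with $C$ depending only on $C_2$,*
$$
\eta|\hat m(z)-m(z)|+\eta^2|\hat m'(z)-m'(z)|\le CL .
$$

**Proof.** Write $M=M_{\lambda_k}(r_k)$. On $I_k\setminus\{0\}$, we have $|Q|\preceq M$ and $e^U\le eM$. Both $\log|Q|$ and $U$ are logarithmic potentials of measures of mass $n$. By the Bernstein–Walsh inequality (Ransford, 1995), such a potential exceeds its bound on $I_k$ by at most $n$ times the Green function of $\mathbb C\setminus I_k$. A single exceptional point does not affect this. The Green function is at most $r_k|z-\lambda_k|$. Thus
$$
|Q(z)|\preceq M,\qquad e^{U(z)}\le e^2M\qquad\text{for }|z-\lambda_k|\le1/(nr_k).
$$
On the disc of half this radius, Cauchy's estimates give
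$$
|Q(z)-Q'(\lambda_k)(z-\lambda_k)|\preceq Mr_k^2|z-\lambda_k|^2 .
$$
By (A.8) and Lemma A.1, we can therefore choose $C_1$ so that
$$
|Q(z)|\ge\tfrac12|Q'(\lambda_k)||z-\lambda_k|\qquad\text{for }|z-\lambda_k|\le n\rho_k .
$$
This proves (i). It also shows that $F\ge-CL$ on the circle $|z-\lambda_k|=\rho_k$.

The $n-q$ zeros of $Q$ at the origin cancel against the atom of $\mu$. Hence $F$ is superharmonic on $\mathbb C\setminus\{\lambda_1,\ldots,\lambda_q\}$, and it tends to zero at infinity. By the minimum principle, $F\ge-CL$ outside the discs $|z-\lambda_j|<\rho_j$, $j\le q$.

Any $z$ as in (ii) lies outside these discs. For $j\ge k$, this is because $\rho_j\le\rho_k\le\eta$. For $j<k$, it follows from (i).

For such $z$, we have $P_z\preceq P_{T_k+\mathrm i\beta_k}$ pointwise. By (A.9) and Jensen's inequality, $\int F_+P_z\le CL$. Since $F(z)=\int FP_z$, it follows that
$$
\int|F|P_z=2\int F_+P_z-F(z)\le CL .
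$$
The first and second derivatives of $P_z(t)$ in $z$ are bounded by $CP_z(t)/\eta$ and $CP_z(t)/\eta^2$. Finally, $F$ is the real part of an analytic function with derivative $\hat m-m$. This proves (ii). ∎

We record a consequence. Let $\eta$ be admissible and $z=\lambda_k+\mathrm i\eta$, so that $\eta\preceq\beta_k$ by Lemma A.1. If $\eta<\rho_k$, then Lemma A.4(i) gives $\eta|\hat m(z)|\le2$. Otherwise Lemma A.4(ii) applies. So there is a constant $C_3>2$ such that, on $\mathcal E$,
$$
\eta|\hat m(z)|\ge C_3L\quad\Longrightarrow\quad\Big|\frac{m(z)}{\hat m(z)}-1\Big|\le\frac{C_3L}{2\eta|\hat m(z)|}\ \text{ and }\ \bar\varepsilon(z)\asymp\varepsilon_k(\eta). \tag{A.12}
$$

**Proof of Theorem 3.1.** Work on $\mathcal E$. If $\mathrm{CI}_k=[0,1]$, there is nothing to prove. Otherwise, the minimizing bandwidth satisfies $\eta|\hat m(z)|\ge L/\varepsilon_k\ge C_0L$. For large $C_0$, (A.12) and Theorem 2.4 apply, and give
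$$
\left|\log\tau_k-\log\frac n{\lambda_k|\hat m(z)|^2}\right|\le C\varepsilon_k .
$$
By (A.2) and (A.12), $(L/n)^{1/2}\le C\varepsilon_k$. By (A.10), replacing $\operatorname{tr}\Sigma$ by $\sum_j\lambda_j/n$ therefore adds at most $C\varepsilon_k$ to the logarithmic error. None of these constants depends on $C_0$, so it suffices to take $C_0$ large. ∎

### A.3 Proofs of Section 4 results

Define a smoothed count of the mass of $\mu$ to the left of $z$:
$$
N(z)=\int\{\pi-\arg(z-t)\}\,\mu(dt)\ge0 .
$$
The identity for $\operatorname{Re}\Delta$ in the next proof parallels an estimate of Biane (1997) for free convolution with a semicircle law.

**Lemma A.5.** *Let $\operatorname{Im}z>0$ and $\theta=\arg\zeta\in(0,\pi)$. Then*
$$
|\Delta|\ge c\Big(\frac h{\sin\theta}+N(z)\sin^2\theta\Big)\ge ch^{2/3}N(z)^{1/3}.
$$
*If $p\le n/16$, then also $|\Delta|\ge c\min\{n,\ h^{2/3}(n^2/p)^{1/3}\}$.*

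**Proof.** Put $b_i=1+a_i=1/(1-\sigma_im)$. Then $a_i=\sigma_imb_i$ and $\operatorname{Im}a_i=-|a_i||b_i|\sin\theta$. Let $J=\{i:|b_i|\le1/2\}$, and define
$$
D=n-\|a\|^2=\frac h{\sin\theta},\qquad W=\sum_i|a_i|^2|b_i|^2,\qquad H=\sum_{i\in J}|b_i| .
$$
Taking the real part of $\Delta$ gives
$$
\operatorname{Re}\Delta=D+2W\sin^2\theta. \tag{A.13}
$$
For $i\in J$, we have $\operatorname{Re}a_i\le-1/2$. For $i\notin J$, we have $|b_i|\le2|b_i|^2$. Therefore
$$
\operatorname{Im}\Delta=2\sin\theta\sum_i|a_i||b_i|\operatorname{Re}a_i\le(4W-H/2)\sin\theta .
$$
Together with (A.13), this yields $(D+W+H)\sin^2\theta\le8|\Delta|$.

We now show that $N(z)\le C(D+W+H)$. Let $\psi_i=-\arg b_i\in(0,\pi)$. The imaginary part of (A.3), combined with (A.1), gives
$$
N(z)=(\pi-\theta)D+\sum_i\big\{(\pi-\theta)|a_i|^2-\operatorname{Im}a_i-\psi_i\big\}.
$$
We have $\operatorname{Im}a_i+\psi_i=\operatorname{Im}\{a_i-\log(1+a_i)\}=O(|a_i|^2)$. For $|a_i|\le1/2$ this is Taylor's theorem, and otherwise the left side has modulus at most $|a_i|+\pi$. So the indices outside $J$ contribute at most $C\sum_{i\notin J}|a_i|^2\le4CW$.

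For $i\in J$, we have
$$
|a_i|^2=1+O(|b_i|),\qquad \operatorname{Im}a_i=O(|b_i|),\qquad \pi-\theta-\psi_i=\arg(-a_i)=O(|b_i|).
$$
These indices contribute at most $CH$. Since also $|\Delta|\ge D$, the first inequality follows. The second is the arithmetic–geometric mean inequality.

Finally, let $p\le n/16$. If $D\ge n/2$, then $|\Delta|\ge n/2$. Otherwise the indices with $|a_i|\ge2$ contribute at least $n/2-4p\ge n/4$ to $\|a\|^2$. For these indices $|b_i|\ge|a_i|/2$, so the Cauchy–Schwarz inequality gives $W\ge n^2/(64p)$. The claim follows from (A.13). ∎

**Proof of Theorem 4.1.** Work on $\mathcal E$, where all intervals cover their targets. The function $\eta\mapsto\eta|\hat m(\lambda_k+\mathrm i\eta)|$ is continuous and tends to $1$ as $\eta\to0$. At $\eta=\lambda_k-\lambda_n$, it is at least
$$
\sum_{j\ge k}\frac{\eta^2}{\eta^2+(\lambda_k-\lambda_j)^2}\ge\frac{n_k}2 .
$$
It thus takes every value $\hat h\in[C_3L,n_k/2]$ at some admissible bandwidth. At such a bandwidth, (A.12) gives $h\asymp\hat h$ and
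$$
\varepsilon_k\le C\big(L/h+h/|\Delta|\big). \tag{A.14}
$$

We next bound $N(z)$ from below at any admissible $z=\lambda_k+\mathrm i\eta$ with $\eta|\hat m(z)|\ge C_3L$. Let $\hat N(z)=\sum_j\{\pi-\arg(z-\lambda_j)\}$. Then $\hat N(z)\ge\pi n_k/2$, while $\hat N(z')\le1$ at $z'=\lambda_n-n\beta_k+\mathrm i\beta_k$.

Join $z$ to $z'$ by moving up to height $R^C\beta_k$, then left, then down. Lemma A.4(ii) applies along this path, and $\int|dw|/\operatorname{Im}w\le CL$ along it. Since $|\nabla(\hat N-N)|=|\hat m-m|$,
$$
N(z)\ge N(z)-N(z')\ge\pi n_k/2-1-CL^2\ge n_k ,
$$
provided that the constant in the assumption $n_k\ge CL^2$ is large enough.

For (i), take $\hat h=L^{3/4}n_k^{1/4}$. Lemma A.5 gives $h/|\Delta|\le C(h/n_k)^{1/3}$, and (A.14) gives the result.

For (ii), the case $p>n/16$ follows from (i). If $p\le n/16$, take $\hat h=\min\{L^{3/4}(n^2/p)^{1/4},(nL)^{1/2}\}$. Lemma A.5 gives $h/|\Delta|\le C\{h/n+(hp/n^2)^{1/3}\}$, and (A.14) again applies.

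For (iii), the lower bound on $\gamma$ and (A.12) give $|m/\hat m-1|\le\gamma/4$, and hence $\sin\theta\ge\gamma/2$. Lemma A.5 then gives $|\Delta|\ge c\gamma^2n_k$. Substitute $h\asymp\gamma(n_kL)^{1/2}$ into (A.14). ∎

**Proof of Proposition 4.2.** The bandwidth $\eta=\gamma\lambda_k(L/n)^{1/2}$ is admissible, and is at most $|\lambda_j-\lambda_k|$ for every $j\ne k$. Therefore
$$
\operatorname{Re}\hat m(z)\ge\frac{n-k}{2\lambda_k}-\frac k{\gamma\lambda_k}\ge\frac n{4\lambda_k},\qquad \eta^2|\hat m'(z)|\le1+\frac{n\eta^2}{\gamma^2\lambda_k^2}=1+L .
$$
Substituting into the definition of $\varepsilon_k(\eta)$, and using $L\ge1$, gives the bound. ∎

**Proof of Theorem 4.3.** We construct a cusp, find two components near it with different variances, and show that the data cannot resolve their difference precisely.

*Step 1: the cusp.* Let $d=\lfloor p_0/100\rfloor$. For $s\in(1,2)$, put $a_-=(1+s^2)/(s^3-1)$ and $a_+=-sa_-$. Then
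$$
a_-^2(1+a_-)+a_+^2(1+a_+)=0 .
$$
By continuity, we can choose $s$ so that $a_-^2+a_+^2=n/d$, which is at least $100$. Set $\sigma_\pm=a_\pm/(1+a_\pm)$. Then $4/5<\sigma_-<1<\sigma_+<4/3$ and $|\sigma_\pm-1|\asymp(d/n)^{1/2}$.

Let $\Sigma_0$ have eigenvalues $\sigma_-$ and $\sigma_+$, each with multiplicity $d$, and zeros otherwise. We keep its range fixed and identify it with $\mathbb R^{2d}$.

By (A.1), $z$ is a rational function of $\zeta$ of degree three. The two conditions on $a_\pm$ say that its first two derivatives vanish at $\zeta=1$. Hence
$$
z-z_0=\frac{n(\zeta-1)^3}{(\zeta-\sigma_-)(\zeta-\sigma_+)},\qquad z_0=n+d(a_-+a_+)\in[0.9n,n]. \tag{A.15}
$$
For a large absolute constant $K$, put
$$
\kappa^2=(1-\sigma_-)(\sigma_+-1),\qquad \delta=K\kappa(L/p_0)^{1/4},\qquad \ell=n\delta^3/\kappa^2 .
$$
Then $\ell\delta\asymp K^4L$. We fix $K$ first, and then choose the constant in $L\le cp_0$ so that $\delta/\kappa$ is as small as needed. Implied constants in Steps 1 and 2 do not depend on $K$.

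Write $z=z_0+\ell w$ and $\zeta=1+\delta y$, with $\operatorname{Im}w>0$ and $1/2\le|w|\le2$. Equation (A.15) becomes a monic cubic in $y$ whose coefficients are within $O(\delta/\kappa)$ of those of $y^3+w$. At $w=\mathrm i$, only one root lies in the upper half-plane. By continuity,
$$
y=|w|^{1/3}e^{\mathrm i(\pi+\arg w)/3}+O(\delta/\kappa).
$$
Consequently, for $|w\mp1|\le1/2$,
$$
\pm\log|\zeta|\asymp\delta,\qquad |\operatorname{Im}m|\asymp\delta,\qquad |\Delta|\asymp\ell/\delta. \tag{A.16}
$$
The last relation follows by taking the logarithmic derivative of (A.15).

*Step 2: two nearby components.* Work on $\mathcal E$. Apply Lemma A.4(ii) with $k=1$, noting that $\rho_1\le1$. For large $K$, (A.16) gives $|\operatorname{Im}\hat m|\asymp\delta$ at the heights $K^{-2}\ell$ and $\ell/4$ above each of the points $z_0\pm\ell$.

Suppose that no eigenvalue were within $\ell/4$ of one of these two points. Comparing the sums term by term, $|\operatorname{Im}\hat m|$ at the lower height would be at most $8K^{-2}$ times its value at the upper height. This is impossible for large $K$.

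Let $\lambda_{k_\pm}$ be the eigenvalue nearest to $z_0\pm\ell$. At $z=\lambda_{k_\pm}+\mathrm iK^{-2}\ell$, (A.2) and (A.16) give $\bar\varepsilon(z)\le C\delta/K^2$. Also,
$$
\log(\lambda_{k_+}/\lambda_{k_-})\le C\ell/n=C\delta(\delta/\kappa)^2 .
$$
Theorem 2.4 and (A.16) now show that, on $\mathcal E$,
$$
0<\lambda_{k_+}-\lambda_{k_-}\le5\ell/2,\qquad \xi:=\tau_{k_+}-\tau_{k_-}\ge c_1\delta, \tag{A.17}
$$
for an absolute constant $c_1>0$.

*Step 3: rotating the population.* Draw $\Sigma$ by conjugating $\Sigma_0$ with a uniformly distributed orthogonal matrix on $\mathbb R^{2d}$. We have $\Sigma^{-1}=\{(\sigma_++\sigma_-)I-\Sigma\}/(\sigma_+\sigma_-)$. So the posterior density of $\Sigma$ given $X$, relative to this prior, is proportional to
$$
\exp\Big(\frac1{2\sigma_+\sigma_-}\sum_k\lambda_k\tau_k\Big).
$$

Condition on $X$, and also on the orbit of $\Sigma$ under rotations of the plane spanned by $v_{k_+}$ and $v_{k_-}$. Along this orbit, $\tau_{k_+}+\tau_{k_-}$ and all other $\tau_k$ are constant. The difference $\xi$ is a sinusoid in the rotation angle, with mean zero and some amplitude $\xi_0$. Its conditional density is therefore proportional to
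$$
e^{b\xi}(\xi_0^2-\xi^2)^{-1/2},\qquad b=\frac{\lambda_{k_+}-\lambda_{k_-}}{4\sigma_+\sigma_-}.
$$
Let $\mathcal G$ be the event that $0<b\le\ell$ and $\xi_0\ge c_1\delta$. It is determined by the conditioning variables, and $\Pr(\mathcal G)\ge1-\alpha$ by (A.17).

Put $w_0=c_2\log(1/\alpha)/\ell$, with $c_2\le1/60$ small enough that $5w_0\le c_1\delta$. Let $\mathcal N$ be the event that $\log(\overline\pi_k/\underline\pi_k)<w_0$ for all $k$. The trace of $\Sigma$ is known, and each $\tau_k$ is at most $4/3$. So on $\mathcal N$, coverage forces $\xi$ into an interval $I$ of length $3w_0$ that is determined by $X$. On $\mathcal G$, we may shift $I$ so that it lies within $[-\xi_0,\xi_0]$.

Let $I'$ be the adjacent interval of the same length, on the side toward zero. It also lies within $[-\xi_0,\xi_0]$. Under the weight $(\xi_0^2-\xi^2)^{-1/2}$, it has at least $\sqrt2-1$ times the mass of $I$. Indeed, if the midpoint of $I$ is nonnegative, then $(\xi_0+\xi)^{-1/2}$ is larger on $I'$, and the integrals of $(\xi_0-\xi)^{-1/2}$ have at least this ratio. The other case is symmetric.

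The factor $e^{b\xi}$ varies by at most $e^{6w_0\ell}\le\alpha^{-0.1}$ over $I\cup I'$. Thus, on $\mathcal G\cap\mathcal N$, the conditional probability of a miss is at least $\alpha^{0.1}/4$. The overall probability of a miss is at most $\alpha$, so
$$
\Pr(\mathcal N)\le\alpha+4\alpha^{0.9}<1/2 .
$$
This holds on average over the prior, and hence for some $\Sigma$ in its support. Since $K$ is now fixed,
$$
w_0\asymp\frac{\log(1/\alpha)}L\,\delta\asymp\frac{\log(1/\alpha)}L\cdot\frac{(p_0L)^{1/4}}{n^{1/2}} ,
$$
which completes the proof. ∎
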